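# M-stationarity in bilevel optimal control with lower level state constraints of arbitrary order

Claude

*Autonomous unpublished manuscript*

**Abstract** A pure state constraint of order $q$ in the lower level of a bilevel optimal control problem leads to a complementarity condition in the Sobolev space $H^q$ of an interval. The underlying cone is not polyhedric for $q\ge2$. For every $q$, we give an explicit upper estimate of the limiting normal cone to this complementarity set, and we prove that it is exact whenever the constraint is inactive at the two endpoints. The contact set is otherwise arbitrary. We deduce M-stationarity conditions of Pontryagin type for linear-quadratic lower level problems with positive definite control cost whose constraints are initially inactive and satisfy a linear independence condition. The upper level control may be restricted to any closed convex set, and no controllability is needed. If this control is unconstrained and the state constraints are also inactive at the final time, a rank condition on a transfer matrix yields strong stationarity.

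**Keywords** Bilevel Optimal Control · State Constraints · Mathematical Program with Complementarity Constraints · Limiting Normal Cone · M-stationarity

**Mathematics Subject Classification** 49J53 · 49K15 · 90C33 · 90C48

## 1 Introduction

A bilevel program with a convex and regular lower level can be rewritten as a mathematical program with complementarity constraints (MPCC). In finite dimensions, the standard necessary condition for such programs under weak assumptions is M-stationarity, which is based on the limiting normal cone to the complementarity set. Mehlitz and Wachsmuth [10], building on [16], studied weak and strong stationarity for general cones in reflexive Banach spaces. They were motivated by bilevel optimal control with state, mixed, or control constraints in the lower level, and they treated control constraints under a controllability assumption. They also recorded two obstacles: a notion of M-stationarity was missing, and strong stationarity can be too weak without polyhedricity [10, Remarks 3.1 and 3.2]. Pure state constraints of higher order meet both obstacles at once.

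Later work showed that the limiting normal cone to the complementarity set gives only weak stationarity in Lebesgue spaces [11] and is too large in $H_0^1$ in dimension at least two [6]. A pointwise substitute in Lebesgue spaces was found in [7]. The cone is understood in $H^1$ of an interval [8, 17] and for certain finite-dimensional nonpolyhedral cones [4]. Available results on fourth order obstacle problems, such as [5], use polyhedricity. Optimality conditions in bilevel optimal control have been obtained by value function methods [18], for state constraints combined with a finite-dimensional lower level [1], and under observability assumptions [3]. We are not aware of a formula for the limiting normal cone in $H^q$ with $q\ge2$, or of a stationarity system for a dynamic lower level with state constraints of higher order. This article provides both.

After some preliminaries in Section 2, we prove the main result in Section 3. Theorem 3.1 determines the limiting normal cone for every $q$ when the constraint is inactive at the endpoints, and bounds it from above in general. Besides sign conditions, the formula contains curvature conditions at contact points, which first appear for $q=3$, and a new disjunction, which first appears for $q=5$. We assume neither strict complementarity nor finitely many junction times. Section 4 treats nonlinear bilevel programs whose lower level satisfies surjectivity and coercivity assumptions and is convex or has an inner semicontinuous solution map. Section 5 contains the Pontryagin-type conditions for the state-constrained version of the model in [10], under the assumptions listed in the abstract. An example shows that the upper level multiplier need not be a measure.

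## 2 Notation and preliminary results

Let $I$ be a compact interval of positive length, let $q\ge1$, and put $H:=H^q(I)$. Openness is understood relative to $I$. The space $H$ is an algebra and embeds compactly into $C^{q-1}(I)$. For $\varphi\in H$ and $\nu\in H^*$ we set $\langle\varphi\nu,h\rangle:=\langle\nu,\varphi h\rangle$. The statements $\nu=0$ and $\nu\ge0$ on an open set refer to test functions with compact support in that set. Nonnegative functionals are identified with Radon measures, and $\delta_t$ is the Dirac measure at $t$.

When a point $\tau\in I$ is under consideration, we write
$$s:=t-\tau,\qquad \varphi[j]:=\varphi^{(j)}(\tau)/j!.$$
The order $\operatorname{ord}\varphi$ at $\tau$ is the least $j\le q-1$ with $\varphi[j]\neq0$. If there is none, then $\operatorname{ord}\varphi:=\infty$ and $\varphi$ is called *flat* at $\tau$. The flat points form a closed set. By Rolle's theorem, it contains all accumulation points of zeros of $\varphi$. A *cut-off at $\tau$* is a function $\zeta\in C^\infty(I;[0,1])$ with small support which equals one near $\tau$.

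For closed $E\subseteq I$ and $\varrho>0$, let $\chi_{E,\varrho}$ be the convolution of the indicator function of $\{t\in\mathbb R\mid\operatorname{dist}(t,E)>2\varrho\}$ with the standard mollifier of radius $\varrho$. It is zero where $\operatorname{dist}(\cdot,E)\le\varrho$ and one where $\operatorname{dist}(\cdot,E)\ge3\varrho$. All its derivatives vanish at each of its zeros. The first lemma is standard.

**Lemma 2.1** *If $\varphi\in H$ is flat on $E$, then $\chi_{E,\varrho}\varphi\to\varphi$ in $H$ as $\varrho\downarrow0$.*

*Proof* For $\operatorname{dist}(t,E)\le3\varrho$ and $j<q$, Taylor's formula gives
$$|\varphi^{(j)}(t)|^2\le C\varrho^{2(q-j)-1}\int_{I\cap[t-3\varrho,t+3\varrho]}|\varphi^{(q)}|^2 .$$
Since $|\chi_{E,\varrho}^{(j)}|\le C\varrho^{-j}$, we obtain $\|(1-\chi_{E,\varrho})\varphi\|_H^2\le C\int_{\{\operatorname{dist}(\cdot,E)\le6\varrho\}}|\varphi^{(q)}|^2$. This tends to zero because $\varphi^{(q)}=0$ almost everywhere on $\{\varphi^{(q-1)}=0\}\supseteq E$. □

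In particular, if $\nu$ vanishes on a punctured neighbourhood of $\tau$, there are unique numbers $\nu[j]$ such that
$$\langle\nu,\varphi\rangle=\sum_{j<q}\nu[j]\,\varphi[j]$$
for all $\varphi$ supported near $\tau$. We put $\nu[j]:=0$ for $j\ge q$.

**Lemma 2.2** *Let $\mu\in H$ have no flat point in the open set $U$, and let $\mu\nu\ge0$ on $U$. Suppose that $\varphi\in H$ has compact support in $U$ and $\operatorname{ord}\varphi\ge\operatorname{ord}\mu$ at every point of $U$. Then $\varphi/\mu$ extends continuously to $U$, and*
$$\langle\nu,\varphi\rangle=\int_U\frac{\varphi}{\mu}\,\mathrm d(\mu\nu).$$

*Proof* By a partition of unity, we may assume that $U$ contains at most one zero $\tau$ of $\mu$. The case without a zero is clear. Division of Taylor polynomials gives $\psi\in C_c^\infty(U)$ such that $\varphi_0:=\varphi-\psi\mu$ is flat at $\tau$. The formula holds by definition for $\psi\mu$ and for $\chi_{\{\tau\},\varrho}\varphi_0$. Since $\varphi_0/\mu$ tends to zero at $\tau$, Lemma 2.1 allows us to let $\varrho\downarrow0$. □

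Suppose again that $\nu$ vanishes on a punctured neighbourhood of $\tau$. If $j:=\operatorname{ord}\mu$ is finite, Lemma 2.2 yields
$$\mu\nu\ge0\text{ near }\tau\iff \nu[i]=0\text{ for all }i>j\ \text{ and }\ \nu[j]\mu[j]\ge0. \tag{1}$$
In this case $\mu\nu=\nu[j]\mu[j]\delta_\tau$ near $\tau$. If $\mu$ is flat at $\tau$, then $\mu\nu=0$ near $\tau$.

**Lemma 2.3** *Let $\tau$ be an interior point of a compact interval $U$, and let $0\le z_n\to z$ in $C^{2k}(U)$. Assume $z[j]=0$ for $j<2k$ and $z^{(2k)}>(2k)!\,\gamma>0$ on $U$. Then, for large $n$, there are monic polynomials $\rho_n$ of degree $k$ whose roots are real and tend to $\tau$, such that $z_n\ge\gamma\rho_n^2$ on $U$.*

*Proof* The case $k=0$ is clear. For $k\ge1$, minimizers $t_n$ of $z_n$ over $U$ tend to $\tau$. Hence $z_n(t)=z_n(t_n)+(t-t_n)^2y_n(t)$ with
$$y_n(t)=\int_0^1(1-\sigma)\,z_n''(t_n+\sigma(t-t_n))\,\mathrm d\sigma\ge0 .$$
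These functions converge in $C^{2k-2}(U)$ to $y=z/s^2$, and the integral formula gives $y^{(2k-2)}>(2k-2)!\,\gamma$. The claim follows by induction. □

For a closed subset $\Omega$ of a Hilbert space, $T_\Omega(p)$ and $\widehat N_\Omega(p)$ denote the Bouligand tangent cone and the Fréchet normal cone. The limiting normal cone $N_\Omega(p)$ consists of all weak limits of sequences $\xi_n\in\widehat N_\Omega(p_n)$ with $\Omega\ni p_n\to p$. If norm convergence of $\xi_n$ is required, one obtains $N^s_\Omega(p)$. The cone $N$ of a product of sets is the product of their cones. We use the following consequence of the sum and chain rules in [13, Chapter 3 and Proposition 5.3].

**Lemma 2.4** *Let $F$ be a real $C^1$ function and $e$ a $C^1$ mapping into a Hilbert space. If $p$ is a local minimizer of $F+C\|e\|$ on $\Omega$, where $C\ge0$, then $-F'(p)-e'(p)^*\xi\in N_\Omega(p)$ for some $\xi$.*

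## 3 Complementarity constraints in Sobolev spaces

### 3.1 The M-stationarity conditions

We study the complementarity set
$$\mathcal G:=\{(z,\lambda)\in H\times H^*\mid z\ge0,\ \lambda\ge0,\ \langle\lambda,z\rangle=0\}.$$
For $(z,\lambda)\in\mathcal G$ we write $A:=\{z=0\}$ and $S:=\operatorname{supp}\lambda\subseteq A$. At a point $\tau$ we put $m:=\lambda(\{\tau\})$.

The example $z=s^2$, $\lambda=\delta_\tau$ with interior $\tau$ shows that the nonnegative cone is not polyhedric for $q\ge2$. Indeed, the direction $s$ is critical, while every radial critical direction $h$ satisfies $h'(\tau)=0$.

**Definition 3.1** For $(z,\lambda)\in\mathcal G$, let $M(z,\lambda)$ be the set of all $(\nu,\mu)\in H^*\times H$ which satisfy

- **(M1)** $\operatorname{supp}\nu\subseteq A$, and $\mu=0$ on $S$,
- **(M2)** $\mu\nu\ge0$, and $\nu=0$ on $\{\mu<0\}$,

as well as the following conditions at every $\tau\in A$ which is not an endpoint of $I$.

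- **(M3)** If $\operatorname{ord}z=2k\le q-1$, then $\nu[j]=0$ for $j>k$ and
$$2z[2k]\,\nu[k]=\theta\,m\,\mu[k]$$
for some $\theta\in[0,1]$. If $k=1$, this holds with $\theta=1$.
- **(M4)** If $q\ge3$ and $z[2]=0$, then $m\,\mu[1]=0$.
- **(M5)** If $q\ge5$, $z[2]=\mu[0]=\mu[1]=0$, and $\mu[2]<0$, then
$$\nu[2]=0\qquad\text{or}\qquad 2z[4]\,\nu[2]=m\,\mu[2].$$

The coefficients of $\nu$ in (M3) and (M5) are well defined by (M1) and (M2), respectively.

**Remark 3.1** Conditions (M1) and (M2) correspond to finite-dimensional M-stationarity. For $k=1$, condition (M3) says that
$$\nu=\nu[0]\,\delta_\tau-\frac{m\,\mu'(\tau)}{z''(\tau)}\,\delta_\tau'$$
near $\tau$. This term reflects the motion of the contact point. It is the counterpart of the envelope-like effect [9] and of the touch point term in second order conditions [2]. The conditions for $k\ge2$ describe the merging of $k$ contact points.

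### 3.2 Fréchet normals and their limits

We call $(\nu,\mu)$ *regular* at $(z,\lambda)$ if $-(\nu,\mu)\in\widehat N_{\mathcal G}(z,\lambda)$, that is,
$$\langle\nu,h\rangle+\langle\eta,\mu\rangle\ge o(\|h\|+\|\eta\|)\qquad\text{for }(z+h,\lambda+\eta)\in\mathcal G. \tag{2}$$

**Lemma 3.1** *Let $(\nu,\mu)$ be regular at $(z,\lambda)$.*

1. *We have $\operatorname{supp}\nu\subseteq A$, $\mu\ge0$ on $A$, and $\mu=0$ on $S$. Moreover, $\langle\nu,\varphi\rangle\ge0$ for all $\varphi\ge0$ which vanish on $S$.*
2. *We have $\mu\nu\ge0$.*
3. *Let $q\ge3$, and let $\tau$ be an isolated point of $S$ which is not an endpoint of $I$. If $z[2]>0$, then $\nu[j]=0$ for $j\ge2$ and $2z[2]\nu[1]=m\mu[1]$. If $z[2]=0$, then $\mu[1]=0$.*
4. *If, at such a point, $q\ge5$ and $z[2]=0$, then $\mu[2]\ge0$. If also $z[4]>0$, then $0\le2z[4]\nu[2]\le m\mu[2]$.*

*Proof* 1. Insert the following curves into (2), with $\varepsilon\downarrow0$:

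- $(z\pm\varepsilon\varphi,\lambda)$, where $\varphi$ is supported outside $A$;
- $(z,\lambda+\varepsilon\delta_t)$ with $t\in A$, and $(z,(1-\varepsilon)\lambda)$;
- $(z+\varepsilon\varphi,\lambda)$, where $\varphi\ge0$ vanishes on $S$.

2\. We first show $\langle\nu,\mu\rangle\ge0$, which is the known positivity of coderivatives of maximal monotone operators, cf. [14]. Identify $H^*$ with $H$ and put $d:=\mu-\nu$. Moreau's decomposition of $z-\lambda+\varepsilon d$ gives $(z+\varepsilon h,\lambda+\varepsilon\eta)\in\mathcal G$ with $h-\eta=d$. Complementarity implies $\langle\eta,h\rangle\le0$, so $\|h+\eta\|\le\|d\|$. Thus
$$2\langle\nu,h\rangle+2\langle\eta,\mu\rangle=\langle\nu+\mu,h+\eta\rangle-\|d\|^2\le\|d\|\,(\|\nu+\mu\|-\|d\|).$$
By (2), $\|\mu-\nu\|\le\|\mu+\nu\|$, as claimed.

For strictly positive $\psi\in H$, the isomorphism $(z,\lambda)\mapsto(z/\psi,\lambda)$ preserves $\mathcal G$. Hence $(\psi\nu,\mu)$ is regular at $(z/\psi,\lambda)$, and $\langle\mu\nu,\psi\rangle\ge0$ follows.

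3\. Choose a small compact interval $U$ around $\tau$ with $U\cap S=\{\tau\}$, and a cut-off $\zeta$ supported in $U$. Let $\tau+s_\varepsilon$ minimize $z+\varepsilon s$ over $U$, with value $-\omega_\varepsilon$. Then $0\le\omega_\varepsilon\le|\varepsilon s_\varepsilon|$. If $s_\varepsilon\to0$, then
$$\bigl(z+\zeta(\varepsilon s+\omega_\varepsilon),\ \lambda+m(\delta_{\tau+s_\varepsilon}-\delta_\tau)\bigr)\in\mathcal G$$
for small $\varepsilon$, and (2) gives
$$\varepsilon\langle\nu,\zeta s\rangle+m\mu[1]s_\varepsilon\ge o(|\varepsilon|+|s_\varepsilon|). \tag{3}$$

If $z[2]>0$, then $s_\varepsilon=-\varepsilon/(2z[2])+o(\varepsilon)$ for both signs of $\varepsilon$, and the identity follows. The curves $(z\pm\varepsilon\zeta s^j,\lambda)$ give $\nu[j]=0$ for $j\ge2$.

Suppose that $z[2]=0$ and, by symmetry, $\mu[1]>0$. By the first statement, we may assume that $z>0$ on $U$ to the left of $\tau$. Thus $0\ge s_\varepsilon\to0$ as $\varepsilon\downarrow0$. Comparison with $s=-L\varepsilon$ gives $\omega_\varepsilon\ge L\varepsilon^2+o(\varepsilon^2)$ for every $L>0$. Hence $\varepsilon=o(|s_\varepsilon|)$, which contradicts (3).

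4\. We may assume $z[4]>0$ or $\mu[2]<0$. In both cases, $z>0$ on $U\setminus\{\tau\}$ after shrinking $U$. For $\varepsilon>0$, the convex envelope of $z-\varepsilon s^2$ on $U$ has a negative value $-\omega_\varepsilon$ at $\tau$. Hence there are $b_\varepsilon$ and $s_-<0<s_+$ such that
$$z-\varepsilon s^2+b_\varepsilon s+\omega_\varepsilon\ge0\quad\text{on }U, \tag{4}$$
with equality at $s_\pm$. Let $\kappa_\varepsilon$ be the probability measure on $\{\tau+s_-,\tau+s_+\}$ with mean $\tau$, and let $V_\varepsilon$ be its variance. The two equalities yield
$$\omega_\varepsilon=\varepsilon V_\varepsilon-\int z\,\mathrm d\kappa_\varepsilon,\qquad \varepsilon s_-\le b_\varepsilon\le\varepsilon s_+ .$$
Therefore $z(\tau+s_\pm)=O(\varepsilon)$, so $s_\pm\to0$ and $b_\varepsilon,\omega_\varepsilon=o(\varepsilon)$.

Averaging (4) over $s=\pm\sqrt{L\varepsilon}$ gives $\omega_\varepsilon\ge(L-z[4]L^2)\varepsilon^2+o(\varepsilon^2)$ for every $L>0$. If $z[4]=0$, this implies $V_\varepsilon/\varepsilon\to\infty$. If $z[4]>0$, Jensen's inequality also gives $\omega_\varepsilon\le\varepsilon V_\varepsilon-(z[4]+o(1))V_\varepsilon^2$. The choice $L=1/(2z[4])$ then shows $V_\varepsilon/\varepsilon\to1/(2z[4])$.

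The pair $\bigl(z+\zeta(-\varepsilon s^2+b_\varepsilon s+\omega_\varepsilon),\ \lambda+m(\kappa_\varepsilon-\delta_\tau)\bigr)$ lies in $\mathcal G$ and has distance $O(\varepsilon+V_\varepsilon)$ from $(z,\lambda)$. Thus
$$-\varepsilon\langle\nu,\zeta s^2\rangle+m\mu[2]V_\varepsilon\ge o(\varepsilon+V_\varepsilon).$$
Since $\langle\nu,\zeta s^2\rangle\ge0$ by the first statement, both assertions follow. □

At a point as in the third statement, we obtain in particular
$$\mu'(\tau)\ne0\quad\Longrightarrow\quad z''(\tau)>0\ \text{ and }\ (\mu\nu)(\{\tau\})=\frac{m\,\mu'(\tau)^2}{z''(\tau)}. \tag{5}$$

**Lemma 3.2** *For all $(z,\lambda)\in\mathcal G$ we have $-N_{\mathcal G}(z,\lambda)\subseteq M(z,\lambda)$.*

*Proof* Let $(\nu_n,\mu_n)$ be regular at $(z_n,\lambda_n)\to(z,\lambda)$ and converge weakly to $(\nu,\mu)$. Denote the corresponding sets by $A_n$ and $S_n$. Then $z_n\to z$ and $\mu_n\to\mu$ in $C^{q-1}(I)$, and $\lambda_n\to\lambda$ weakly as measures. The nonnegative measures $\mu_n\nu_n$ have bounded total masses $\langle\nu_n,\mu_n\rangle$. Below, $U$ is a small compact interval which is a neighbourhood of $\tau$, and $\zeta$ is a cut-off supported in its interior.

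*Conditions (M1) and (M2).* For large $n$, a compact subset of $\{z>0\}\cup\{\mu<0\}$ misses $A_n$, and a compact subset of $\{\mu\ne0\}$ misses $S_n$. This gives (M1), as well as $\nu=0$ on $\{\mu<0\}$ and $\nu\ge0$ on $\{\mu>0\}$.

The zeros of $\mu$ need an argument, since both factors of $\mu_n\nu_n$ converge only weakly. Let $\tau$ be a zero of finite order $j$, and let $\mu^{(j)}\neq0$ on $U$. Then $\mu_n$ has at most $j$ zeros in $U$, counted with multiplicity, and they tend to $\tau$. Let $Q_n$ be the monic polynomial with these zeros. The polynomials
$$\varphi_n:=\mu[j]\,s^{j-\deg Q_n}Q_n$$
converge to $\mu[j]s^j$. The continuous function $\varphi_n/\mu_n$ has no zero in $U\setminus\{\tau\}$. For large $n$, it is positive at the endpoints of $U$ other than $\tau$, so it is nonnegative on $U$.

Lemma 2.2 gives $\varphi_n\nu_n\ge0$ on the interior of $U$, and hence $\mu[j]s^j\nu\ge0$ there. Applying Lemma 2.2 with $\mu[j]s^j$ in place of $\mu$, we get $\mu\nu\ge0$ near $\tau$. Thus $\mu\nu\ge0$ outside the flat points of $\mu$. By Lemma 2.1, it holds on all of $I$.

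*Condition (M4).* Let $q\ge3$ and $m\mu[1]\ne0$. Then $\mu_n$ has exactly one zero $t_n$ in $U$, so $S_n\cap U=\{t_n\}$ and $\lambda_n(\{t_n\})\to m$. By (5) and the mass bound, $z''(\tau)>0$.

*Condition (M3).* Fix $0<\gamma<z[2k]$ and choose $U$ and $\rho_n$ as in Lemma 2.3. The zeros of $z_n$ in $U$ tend to $\tau$ and have total multiplicity at most $2k$. Near a zero without mass, $\nu_n$ is nonnegative and hence a multiple of a Dirac measure.

If $k=1$, there is at most one zero $t_n$. If there is none for infinitely many $n$, then $\nu$ and $\lambda$ vanish near $\tau$. Otherwise Lemma 3.1 gives
$$\langle\nu_n,\zeta\varphi\rangle=\langle\nu_n,\zeta\rangle\varphi(t_n)+\frac{\lambda_n(\{t_n\})\,\mu_n'(t_n)}{z_n''(t_n)}\,\varphi'(t_n),$$
and we pass to the limit.

Let $k\ge2$. We claim that, for large $n$,
$$2\gamma\,\langle\nu_n,\zeta\varphi\rangle^2\le\langle\nu_n,\zeta\mu_n\rangle\int_U\psi^2\,\mathrm d\lambda_n \tag{6}$$
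whenever $\varphi\in H$ equals $\rho_n\psi$ on $U$ with continuous $\psi$.

Consider a zero $t\in U$ of $z_n$ of order $2l$, and take all coefficients at $t$. Put $m_t:=\lambda_n(\{t\})$, $w_t:=(\mu_n\nu_n)(\{t\})$, and $c_t:=\sum_j\nu_n[j]\varphi[j]$. From $\gamma\varphi^2\le\psi^2z_n$ we get
$$\operatorname{ord}\varphi\ge l,\qquad \gamma\,\varphi[l]^2\le\psi(t)^2z_n[2l].$$
If $m_t=0$, then $c_t=0$. If $m_t>0$, then $(\cdot-t)^2\nu_n\ge0$ near $t$ by Lemma 3.1. So $\nu_n[j]=0$ for $j\ge3$, and $c_t=0$ if $l\ge3$. For $m_t>0$ and $l\in\{1,2\}$, the last two statements of that lemma give
$$c_t=\nu_n[l]\varphi[l],\qquad w_t=\nu_n[l]\mu_n[l],\qquad 2z_n[2l]\,\nu_n[l]^2\le m_tw_t .$$
In all cases $2\gamma c_t^2\le w_tm_t\psi(t)^2$. The Cauchy–Schwarz inequality yields (6).

By Hermite interpolation, every $\varphi\in H$ has the form $p_n+\rho_n\psi_n$ on $U$ with $\deg p_n<k$. The coefficients of $p_n$ and the continuous divided difference $\psi_n$ are bounded by $C\|\varphi\|_{C^k}$. Hence (6) implies
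$$|\langle\nu_n,\zeta\varphi\rangle|\le C\|\varphi\|_{C^k}$$
uniformly in $n$. It follows that $\nu[j]=0$ for $j>k$ at $\tau$, and that $\langle\nu_n,\zeta\mu_n\rangle\to\langle\nu,\zeta\mu\rangle$.

If $\operatorname{ord}\mu<k$, then $\nu[k]=0$ by (1), and we take $\theta=0$. Otherwise, (6) with $\varphi=\rho_n$ gives $2\gamma\,\nu[k]^2\le m\,\mu[k]\nu[k]$ in the limit. Letting $\gamma\uparrow z[2k]$ proves (M3).

*Condition (M5).* Now $\mu_n$ is strictly concave on $U$. The set $U\cap\{\mu_n\ge0\}$ is empty or an interval $[t_n^-,t_n^+]$ shrinking to $\tau$. It contains $A_n\cap U$, and $S_n\cap U\subseteq\{t_n^-,t_n^+\}$. After passing to a subsequence, one of the following three cases holds for all $n$.

If $S_n\cap U$ is empty, then $\nu\ge0$ near $\tau$, so $\nu[2]=0$.

Suppose that $S_n\cap U$ is a single point, say $t_n^-$ by symmetry. We claim that $(\cdot-t_n^-)\nu_n\ge0$ on the interior of $U$. If $t_n^-=t_n^+$, the last two statements of Lemma 3.1 show that $\nu_n$ is a multiple of $\delta_{t_n^-}$ there. Otherwise $\mu_n'(t_n^-)>0$. The claim then holds near $t_n^-$ by Lemma 2.2, and elsewhere by the first statement of Lemma 3.1. In the limit, $s\nu\ge0$ near $\tau$, so again $\nu[2]=0$.

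Finally, let $t_n^-\ne t_n^+$ carry masses $m_n^\pm>0$, so that $m_n^-+m_n^+\to m$. With $Q_n:=(\cdot-t_n^-)(\cdot-t_n^+)$, write $\mu_n=Q_nr_n$ and $z_n=Q_n^2y_n$. As divided differences, $r_n(t_n^\pm)\to\mu[2]$ and $y_n(t_n^\pm)\to z[4]$. By (5),
$$(\mu_n\nu_n)(\{t_n^\pm\})=\frac{m_n^\pm\, r_n(t_n^\pm)^2}{2y_n(t_n^\pm)} .$$
If $z[4]=0$, the mass bound forces $m=0$, and the second alternative of (M5) holds. If $z[4]>0$, then $z_n$ has no further zero near $\tau$, and Lemma 2.2 gives
$$\nu[2]=\lim_n\,\langle\nu_n,\zeta Q_n\rangle=\lim_n\sum_\pm\frac{m_n^\pm\, r_n(t_n^\pm)}{2y_n(t_n^\pm)}=\frac{m\,\mu[2]}{2z[4]}. \qquad\square$$

### 3.3 Exactness of the conditions

We call $(z,\lambda,\nu,\mu)$ *admissible* if $(z,\lambda)\in\mathcal G$, the function $z$ is positive at both endpoints of $I$, and $(\nu,\mu)\in M(z,\lambda)$. An admissible quadruple is *simple* if it has the following properties.

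- The function $z$ has finitely many zeros. Near each of them, $z$ and $\mu$ are $C^\infty$, and the zero has a finite multiplicity $2k$.
- Conditions (M3)–(M5) hold at these zeros with all restrictions on $q$ deleted. Here orders are understood in the classical sense.
- If $q=1$, then $k=1$ and $\mu$ is constant near each zero.

**Lemma 3.3** *Every admissible quadruple is a norm limit of simple ones.*

*Proof* We make finitely many modifications. Each is arbitrarily small and preserves admissibility.

*Step 1: the flat zeros of $z$.* Let $E$ be the set of flat points of $z$, and put $\chi:=\chi_{E,\varrho}$. Replace $z$ by $\chi z$ and $\lambda$ by $\lambda|_E+\chi\lambda$. This change is small by Lemma 2.1 and dominated convergence.

On $E$, the data in (M3)–(M5) do not change. At a zero with $\chi(\tau)>0$, the mass and the leading coefficient of $z$ are both multiplied by $\chi(\tau)$. All other zeros are flat and carry no mass, so (M3)–(M5) hold trivially there.

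Now $z$ has only finitely many zeros of finite order. Let $A_0$ be the compact set of its remaining zeros. By a second application of Lemma 2.1, we may assume that $z$ vanishes on an open neighbourhood $O$ of $A_0$.

*Step 2: finite supports.* We change the data only in $O$. Let $E'$ be the set of flat points of $\mu$ in $A_0$, and put $O':=\{\operatorname{dist}(\cdot,E')<\varrho\}$ with small $\varrho$. Let $\nu_0$ be the part of $\nu$ supported in $A_0$, and put $\nu_1:=\chi_{E',\varrho/4}\,\nu_0$.

The functional $\nu_0-\nu_1$ has compact support in $O'$. By the Hahn–Banach theorem, it can be approximated in norm by linear combinations of Dirac measures in $O'$. Likewise, $\lambda|_{O'}$ can be approximated by nonnegative combinations. The rest of $\lambda$ has finite support, since $\mu$ has only finitely many zeros in $A_0\setminus O'$.

The set $\operatorname{supp}\nu_1$ contains finitely many zeros $\tau$ of $\mu$, all of finite order. Using disjointly supported cut-offs $\zeta_\tau$ at these points, put
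$$\Pi\varphi:=\sum_\tau\zeta_\tau\sum_{j<\operatorname{ord}\mu}\varphi[j]s^j,\qquad w:=\mu\nu_1\ge0 .$$
Lemma 2.2 gives
$$\langle\nu_1,\varphi\rangle=\langle\nu_1,\Pi\varphi\rangle+\int\frac{\varphi-\Pi\varphi}{\mu}\,\mathrm dw .$$
The map $\varphi\mapsto(\varphi-\Pi\varphi)/\mu$ is continuous from $C^{q-1}(I)$ to $C(\operatorname{supp}\nu_1)$, hence compact on $H$. Replace $w$ in this formula by finitely supported measures $w_n\ge0$ on $\operatorname{supp}w$ which converge weakly to $w$. The resulting functionals converge to $\nu_1$ in norm. They have finite supports contained in $\operatorname{supp}\nu_1$, and their products with $\mu$ are the measures $w_n$.

Finally, replace $\mu$ by $\chi_{E',\varrho}\mu$, which vanishes on $O'$. Conditions (M1)–(M4) persist. In $O$, condition (M5) is a restriction only if $m>0$. Such a point lies outside $\overline{O'}$ and satisfied $\nu[2]=0$ before the modification. Hence it does not belong to $\operatorname{supp}w$, and $\nu[2]=0$ persists by (1).

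*Step 3: smooth local data.* The set $E_0:=\operatorname{supp}\nu\cup S$ is now finite. Therefore (M1)–(M5) involve $z$ and $\mu$ only through their Taylor polynomials of degree $q-1$ on $E_0$. By Lemma 2.1, we may replace $z$ and $\mu$ by these polynomials near $E_0$. This keeps $z$ nonnegative.

At each $\tau\in E_0$ near which $z$ vanishes identically, we add $\varepsilon\zeta s^{2q}$ to $z$. The conditions for a simple quadruple then hold at $\tau$, except possibly when $j:=\operatorname{ord}\mu$ satisfies
$$(q,j)\in\{(2,1),(3,2),(4,2)\}.$$
In these cases we proceed differently. Small changes of $m$ and $\nu[j]$ make $m$ and $\nu[j]\mu[j]$ positive. We then add
$$\frac{m\,\mu[j]}{2\nu[j]}\,s^{2j}\,(1-\chi_{\{\tau\},\varrho})$$
to $z$. This is small by Lemma 2.1, because $2j\ge q$, and it gives (M3)–(M5) with $k=j$ and $\theta=1$.

Lastly, we add to $z$ a small smooth function which is positive outside $E_0$ and vanishes to infinite order on $E_0$. □

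**Lemma 3.4** *Every simple quadruple is a norm limit of quadruples in which $(\nu,\mu)$ is regular at $(z,\lambda)$.*

*Proof* We use induction on the sum of $k-1$ over all zeros of $z$.

Let $\tau$ be a zero with $k\ge2$, and put $j:=\operatorname{ord}\mu$. We construct arbitrarily close simple quadruples with a smaller sum. Every change of $z$ or $\mu$ below is multiplied by a fixed cut-off at $\tau$.

*Case 1: $j<k$.* If $j=0$, then $m=0$ and $\nu$ is a multiple of $\delta_\tau$ near $\tau$. We add $\varepsilon s^2$ to $z$.

If $j\ge1$, we add $\varepsilon s^{2j}$ to $z$ and use (1). If $m=0$, we replace $m$ by $2\varepsilon\nu[j]/\mu[j]\ge0$, which gives $\theta=1$. If $m>0$, then $j\ge2$ by (M4), and $\theta=2\varepsilon\nu[j]/(m\mu[j])$ lies in $[0,1]$ for small $\varepsilon$. If in this situation $j=2$ and $\mu[2]<0$, then the original condition (M5) gives $\nu[2]=0$, so (M5) persists.

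*Case 2: $j\ge k=2$ and $\nu[2]=0$.* After a small increase of $m$, we have $m>0$. We add $\varepsilon s^2$ to $z$ and $(2\varepsilon\nu[1]/m)\,s$ to $\mu$. This produces a double zero at which all conditions hold.

*Case 3: $j\ge k$, and $k\ge3$ or $\nu[2]\ne0$.* We split off a double zero. Near $\tau$, put
$$z_\varepsilon:=z\,\frac{(s-\varepsilon)^2}{s^2},\qquad \mu_\varepsilon:=\mu\,\frac{s-\varepsilon'}{s},$$
where $\varepsilon'$ is specified below. Keep $\lambda$, and replace the part of $\nu$ at $\tau$ by
$$\langle\nu_\varepsilon,\varphi\rangle:=\nu[0]\varphi[0]+\sum_{i=1}^k\frac{\nu[i]}{\varepsilon^{i}}\Bigl(\varphi(\tau+\varepsilon)-\sum_{l<i}\varphi[l]\varepsilon^l\Bigr).$$
Since $\nu[i]=0$ for $i\ge q$ and $H\subset C^{q-1,1/2}(I)$, this change tends to zero in $H^*$.

At $\tau+\varepsilon$, the function $z_\varepsilon$ has a double zero without mass, and $\nu_\varepsilon$ is a Dirac measure with weight $\sum_{i\ge1}\nu[i]\varepsilon^{-i}$. At $\tau$ we have $\nu_\varepsilon[i]=0$ for $i\ge k$, $\operatorname{ord}\mu_\varepsilon\ge k-1$, and
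$$z_\varepsilon[2k-2]=\varepsilon^2z[2k],\qquad \nu_\varepsilon[k-1]=-\nu[k]/\varepsilon,\qquad \mu_\varepsilon[k-1]=-\varepsilon'\mu[k].$$
Thus the identity in (M3) holds for $k-1$ with the factor $\theta\varepsilon/\varepsilon'$.

If $k\ge3$ or $\theta=1$, take $\varepsilon'=\varepsilon$. For $k=3$, choose the sign of $\varepsilon$ so that $\mu_\varepsilon[2]\ge0$. Since $\mu_\varepsilon(\tau+\varepsilon)=0$, all conditions hold at both zeros.

Otherwise $k=2$ and $0<\theta<1$. Then (M5) forces $\mu[2]>0$, so $\nu[2]>0$. Take $\varepsilon'=\theta\varepsilon$. The new factor at $\tau$ is one. At $\tau+\varepsilon$, both $\mu_\varepsilon$ and the Dirac weight are positive for small $\varepsilon$. Again all conditions hold.

*Base case: all zeros are double.* Zeros with $\mu(\tau)<0$ carry neither $\lambda$ nor $\nu$, and we remove them by raising $z$ slightly. At zeros with $\mu(\tau)=0$, we make $m$ positive and adjust $\nu[1]$ according to (M3). We show that the resulting pair is regular.

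Let $(z+h,\lambda+\eta)\in\mathcal G$ with $r:=\|h\|+\|\eta\|\to0$. The zeros of $z+h$ approach those of $z$, so the left-hand side of (2) splits into contributions of the points $\tau\in A$. If $\mu(\tau)>0$, then $m=0$ and $\nu[0]\ge0$, and the contribution is nonnegative.

If $\mu(\tau)=0$, then $\lambda+\eta$ has mass $m+O(r)>0$ near $\tau$. So $z+h$ has a zero $t$ there, and
$$0\le h(\tau)\le h(\tau)-h(t)=o(r).$$
For $q=1$, the function $\mu$ vanishes near $\tau$, and the contribution is $o(r)$. For $q\ge2$, every such zero satisfies $z'(t)+h'(t)=0$. Hence $t-\tau=-h'(\tau)/(2z[2])+o(r)$ uniformly, and the contribution equals
$$\nu[1]h'(\tau)-\frac{m\,\mu[1]}{2z[2]}\,h'(\tau)+o(r)=o(r). \qquad\square$$

Lemmas 3.2, 3.3, and 3.4 together prove our main result.

**Theorem 3.1** *Let $q\ge1$ and $(z,\lambda)\in\mathcal G$. Then $-N_{\mathcal G}(z,\lambda)\subseteq M(z,\lambda)$. If $z$ is positive at both endpoints of $I$, then*
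$$-N^s_{\mathcal G}(z,\lambda)=-N_{\mathcal G}(z,\lambda)=M(z,\lambda).$$

**Remark 3.2** For $q=1$, the theorem corresponds to the results of [8, 17]. For any $q$, and in the absence of endpoint contact, it shows that (M1)–(M5) form the strongest system which holds for all regular pairs and is preserved under norm limits. By a diagonal argument, the system is then also preserved when the multipliers converge only weakly.

## 4 Stationarity conditions for bilevel programming problems

Let $X$ and $Y$ be Hilbert spaces, and let $Z$ be a finite product of spaces $H^{q_i}(I_i)$. From now on, $\mathcal G$ and $M$ are defined componentwise. We consider
$$F(x,y)\to\min_{x,y},\qquad x\in X_{\rm ad},\qquad y\in\Psi(x):=\operatorname*{Argmin}_y\{f(x,y)\mid g(x,y)\ge0\}. \tag{7}$$
Here $X_{\rm ad}\subseteq X$ is closed, $F$ is $C^1$, and $f$ and $g\colon X\times Y\to Z$ are $C^2$. Put $L:=f-\langle\lambda,g\rangle$. At a feasible point $(\hat x,\hat y)$, with $\hat z:=g(\hat x,\hat y)$, we assume the following.

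- **(A1)** The operator $B:=g_y'(\hat x,\hat y)$ is surjective. Hence there is a unique lower level multiplier $\hat\lambda$.
- **(A2)** The form $R:=L''_{yy}(\hat x,\hat y,\hat\lambda)$ is coercive.
- **(A3)** Either $f(x,\cdot)$ is convex and $g(x,\cdot)$ is pointwise concave for all $x$, or $\operatorname{dist}(\hat y,\Psi(x))\to0$ as $x\to\hat x$.

Given Theorem 3.1, we can follow the usual route of exact penalization. Define
$$e(x,y,z,\lambda):=\bigl(L_y'(x,y,\lambda),\ z-g(x,y)\bigr),\qquad \hat p:=(\hat x,\hat y,\hat z,\hat\lambda).$$

**Lemma 4.1** *Let $(\hat x,\hat y)$ be a local minimizer of (7) satisfying (A1)–(A3). Then $\hat p$ is a local minimizer of $F+C\|e\|$ on $X_{\rm ad}\times Y\times\mathcal G$ for some $C>0$.*

*Proof* Linearize the lower level KKT system at $(\hat y,\hat\lambda)$ and perturb its two components by $(a,w)$. This gives the KKT system of a strongly convex quadratic program with surjective constraint operator, so it has a unique solution. Differences of two solutions satisfy
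$$R\Delta y-B^*\Delta\lambda=\Delta a,\qquad \langle\Delta\lambda,B\Delta y+\Delta w\rangle\le0 .$$
Hence $\|\Delta\lambda\|\le C(\|\Delta y\|+\|\Delta a\|)$ and $\langle R\Delta y,\Delta y\rangle\le\|\Delta a\|\|\Delta y\|+\|\Delta\lambda\|\|\Delta w\|$. The solution is therefore Lipschitz in $(a,w)$, that is, the KKT system is strongly regular.

By Robinson's theorem [15, Theorem 2.1], the system $e=e_0$, $(z,\lambda)\in\mathcal G$ has a locally unique solution for $(x,e_0)$ near $(\hat x,0)$. Its component $y(x,e_0)$ is Lipschitz.

By (A3), $y(x,0)\in\Psi(x)$ for $x$ near $\hat x$. Indeed, in the convex case the KKT conditions are sufficient. In the other case, (A1) shows that solutions near $\hat y$ have multipliers near $\hat\lambda$. Consequently,
$$F(x,y)+C\|e(x,y,z,\lambda)\|\ge F(x,y(x,0))\ge F(\hat x,\hat y)$$
for all points of $X_{\rm ad}\times Y\times\mathcal G$ near $\hat p$. □

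**Theorem 4.1** *Let $(\hat x,\hat y)$ be a local minimizer of (7) satisfying (A1)–(A3).*

1. *The point is M-stationary: there are $\beta\in Y$ and $\nu\in Z^*$ such that, with $\mu:=-B\beta$ and all derivatives taken at $\hat p$,*
$$\begin{aligned}0&\in F_x'+(L''_{yx})^*\beta-(g_x')^*\nu+N_{X_{\rm ad}}(\hat x),\\ 0&=F_y'+R\beta-B^*\nu,\\ (\nu,\mu)&\in M(\hat z,\hat\lambda).\end{aligned} \tag{8}$$
2. *Suppose in addition that $X_{\rm ad}=X$ and that the system*
$$(L''_{yx})^*\beta=(g_x')^*\nu,\qquad R\beta=B^*\nu,\qquad \operatorname{supp}\nu_i\subseteq\{\hat z_i=0\}\ \text{ for all } i \tag{9}$$
*has only the trivial solution. Then the multipliers in (8) are unique, and the point is strongly stationary in the sense that*
$$\langle\nu,h\rangle+\langle\eta,\mu\rangle\ge0\qquad\text{for all }(h,\eta)\in T_{\mathcal G}(\hat z,\hat\lambda). \tag{10}$$

*Proof* Apply Lemmas 4.1 and 2.4 with $\xi=(\beta,\nu)$. The $x$- and $y$-components give the first two lines of (8). The remaining components give $-(\nu,\mu)\in N_{\mathcal G}(\hat z,\hat\lambda)$, so Theorem 3.1 yields the third line.

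Under the additional assumption, uniqueness is clear. For (10), we use a density argument in the manner of Mignot [12]. Let $Z_0$ consist of all $h\in Z$ such that each $h_i$ vanishes near $\{\hat z_i=0\}$. The assumption says that $e'(\hat p)[X\times Y\times Z_0\times\{0\}]$ is dense. Adding an element of $Z_0\times\{0\}$ to a tangent vector of $\mathcal G$ gives a tangent vector again.

Thus, for $(h,\eta)\in T_{\mathcal G}(\hat z,\hat\lambda)$, there are tangent directions $d_n=(x_n,y_n,h+h_n,\eta)$ with $h_n\in Z_0$ and $e'(\hat p)d_n\to0$. Lemma 4.1 gives $\liminf_n F'd_n\ge0$. On the other hand, (8) gives
$$F'd_n+\langle\xi,e'(\hat p)d_n\rangle=\langle\nu,h\rangle+\langle\eta,\mu\rangle .$$
This proves (10). □

**Remark 4.1** The curves used for the first statement of Lemma 3.1 are line segments. Hence (10) implies that statement, and in the same way $\langle\nu,\hat z\rangle=0$. Up to sign conventions, these are the strong stationarity conditions of [10, Definition 3.1]. Those conditions alone do not contain (M3) or (M4).

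## 5 An application in bilevel optimal control

We take the model of [10, Section 5], replace its lower level control constraints by state constraints, and add a constraint on the upper level control. The problem reads
$$\begin{aligned}&F_0(x(T),y(T))+\int_0^TF_1(t,x,y,u,v)\,\mathrm dt\to\min_{x,u,y,v},\\ &\dot x=\mathbf C_xx+\mathbf C_uu,\quad x(0)=x_0,\quad u\in U_{\rm ad},\quad (y,v)\in\Psi(x,u),\end{aligned} \tag{11}$$
where $\Psi(x,u)$ is the solution set of
$$\begin{aligned}&\tfrac12y(T)^\top\mathbf R_0y(T)+\tfrac12\int_0^T\bigl[y^\top(\mathbf R_yy+2\mathbf Px)+v^\top\mathbf R_vv\bigr]\mathrm dt\to\min_{y,v},\\ &\dot y=\mathbf A_xx+\mathbf B_yy+\mathbf A_uu+\mathbf B_vv,\quad y(0)=y_0,\\ &z:=b-\mathbf D_xx-\mathbf D_yy\ge0\ \text{ on }[0,T].\end{aligned} \tag{12}$$
States belong to $H^1$ and controls to $L^2$. Put
$$\mathbf A:=\begin{pmatrix}\mathbf C_x&0\\ \mathbf A_x&\mathbf B_y\end{pmatrix},\quad \mathbf G_u:=\begin{pmatrix}\mathbf C_u\\ \mathbf A_u\end{pmatrix},\quad \mathbf G_v:=\begin{pmatrix}0\\ \mathbf B_v\end{pmatrix},\quad \mathbf D:=(\mathbf D_x\ \ \mathbf D_y),$$
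and let $d_i$ be the rows of $\mathbf D$. The standing assumptions are as follows.

1. The functions $F_0$ and $F_1$ satisfy the smoothness and growth conditions of [10, Section 5], so that the upper level objective is $C^1$. The set $U_{\rm ad}\subseteq L^2$ is closed and convex.
2. The matrices $\mathbf R_0$ and $\mathbf R_y$ are symmetric positive semidefinite, and $\mathbf R_v$ is symmetric positive definite.
3. Each constraint has a finite order $q_i$, defined as the least $q\geq1$ with $d_i\mathbf A^{q-1}(\mathbf G_u\ \ \mathbf G_v)\ne0$. Moreover, $b_i\in H^{q_i}(0,T)$.

Then $(u,v)\mapsto z_i$ is continuous and affine with values in $H^{q_i}(0,T)$. At the point of interest we impose the usual regularity condition for the lower level problem.

- **(R)** All components of $z(0)$ are positive. For every $t$, the rows $e_i:=d_i\mathbf A^{q_i-1}\mathbf G_v$ with $z_i(t)=0$ are linearly independent.

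In particular, $u$ must not enter an active constraint at a lower derivative than $v$.

The adjoint states below are distributions. The notation
$$-\dot p=\mathbf A^\top p+a+\mathbf D^\top\nu,\qquad p(T+)=p_T$$
means $p=p^0+p^\nu$. Here $p^0\in H^1$ solves the terminal value problem without $\nu$, and $p^\nu$ is the distribution on $\mathbb R$ which vanishes on $(T,\infty)$ and solves $-\dot p^\nu=\mathbf A^\top p^\nu+\mathbf D^\top\nu$. The same convention applies to $\vartheta$ below.

If $\xi$ solves $\dot\xi=\mathbf A\xi+\mathbf G_uu+\mathbf G_vv$, $\xi(0)=0$, with $u,v\in C_c^\infty(0,T)$, then
$$\langle\nu,\mathbf D\xi\rangle=\langle\mathbf G_u^\top p^\nu,u\rangle+\langle\mathbf G_v^\top p^\nu,v\rangle . \tag{13}$$
Hence $\mathbf G_u^\top p$ and $\mathbf G_v^\top p$ are $L^2$ functions on $(0,T)$ whenever $\nu_i\in H^{q_i}(0,T)^*$ for all $i$.

Finally, the optimality system of (12) without state constraints has the matrices and the transfer matrix
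$$\hat{\mathbf A}:=\begin{pmatrix}\mathbf C_x&0&0\\ \mathbf A_x&\mathbf B_y&\mathbf B_v\mathbf R_v^{-1}\mathbf B_v^\top\\ \mathbf P&\mathbf R_y&-\mathbf B_y^\top\end{pmatrix},\quad \hat{\mathbf B}:=\begin{pmatrix}\mathbf C_u\\ \mathbf A_u\\ 0\end{pmatrix},\quad W(\sigma):=(\mathbf D\ \ 0)(\sigma\mathbf I-\hat{\mathbf A})^{-1}\hat{\mathbf B}.$$

**Theorem 5.1** *Under the standing assumptions, let $(x,u,y,v)$ be a local minimizer of (11) which satisfies (R). Then there are measures $\lambda_i\ge0$ supported in $\{z_i=0\}$, functionals $\nu_i\in H^{q_i}(0,T)^*$, functions $\beta\in L^2$, $\psi\in H^1$, $\vartheta\in BV$, and a distribution $p$ which satisfy the following conditions.*

*(a) Lower level optimality*
$$\dot\vartheta=-\mathbf B_y^\top\vartheta+\mathbf Px+\mathbf R_yy+\mathbf D_y^\top\lambda,\qquad \vartheta(T+)=-\mathbf R_0y(T),\qquad \mathbf R_vv=\mathbf B_v^\top\vartheta .$$

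*(b) Adjoint condition*
$$-\dot p=\mathbf A^\top p+\begin{pmatrix}\nabla_xF_1+\mathbf P^\top\psi\\ \nabla_yF_1+\mathbf R_y\psi\end{pmatrix}+\mathbf D^\top\nu,\qquad \dot\psi=\mathbf B_y\psi+\mathbf B_v\beta .$$

*(c) Transversality condition*
$$p(T+)=\begin{pmatrix}\nabla_xF_0\\ \nabla_yF_0+\mathbf R_0\psi(T)\end{pmatrix},\qquad \psi(0)=0 .$$

*(d) Linearized maximum condition*
$$\nabla_vF_1+\mathbf G_v^\top p+\mathbf R_v\beta=0,\qquad \int_0^T(\nabla_uF_1+\mathbf G_u^\top p)^\top(\tilde u-u)\,\mathrm dt\ge0\quad\forall\tilde u\in U_{\rm ad}.$$

*(e) M-stationarity condition: with $\mu:=\mathbf D_y\psi$, we have $(\nu_i,\mu_i)\in M(z_i,\lambda_i)$ in $H^{q_i}(0,T)$ for every $i$.*

*Suppose in addition that $U_{\rm ad}=L^2$, that all components of $z(T)$ are positive, and that for every $t$ the rows $W_i$ with $z_i(t)=0$ are linearly independent over the field of rational functions. Then the multipliers are unique and satisfy the strong stationarity condition (10).*

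*Proof* Eliminate the states, so that $u$ and $v$ take the roles of the variables in (7). By Lemma 6.1 below, each contact set $\{z_i=0\}$ has a neighbourhood $I_i$, a finite union of compact intervals, such that the derivative of $v\mapsto(z_i|_{I_i})_i$ is surjective.

We keep the constraints only on the components of these sets. The omitted constraints hold strictly near $(u,v)$. By convexity, the graph of the lower level solution map therefore does not change near $(u,v)$.

Assumptions (A1)–(A3) hold, so Theorem 4.1 applies. With $\psi$ defined by (b) and (c), we have $-B\beta=\mathbf D_y\psi$ and
$$\langle L_v',\beta\rangle=y(T)^\top\mathbf R_0\psi(T)+\int_0^T\bigl[(\mathbf R_yy+\mathbf Px)^\top\psi+v^\top\mathbf R_v\beta\bigr]\mathrm dt+\langle\lambda,\mathbf D_y\psi\rangle .$$
Integration by parts and (13) turn $L_v'=0$ into (a), and the first two lines of (8) into (b)–(d). Conditions (M1)–(M5) are local, so (e) follows.

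For the last assertion, let $(\beta,\nu)$ solve (9). For a direction $u'$, the response of the unconstrained lower level problem is $v':=-R^{-1}L''_{vu}u'$. By (9),
$$\langle\nu,g_u'u'+Bv'\rangle=\langle L''_{vu}u'+Rv',\beta\rangle=0 . \tag{14}$$
Suppose that $\nu\ne0$, and let $t_0\in(0,T)$ be the least point of its support. Put $J:=\{i\mid z_i(t_0)=0\}$. The components $\nu_i$ with $i\notin J$ vanish near $t_0$.

The matrix $W_J$ has a rational right inverse. Clearing denominators gives polynomial matrices $N_1,N_2$ and a scalar polynomial $\pi\ne0$ with
$$(\sigma\mathbf I-\hat{\mathbf A})N_1(\sigma)=\hat{\mathbf B}N_2(\sigma),\qquad (\mathbf D_J\ \ 0)\,N_1(\sigma)=\pi(\sigma)\mathbf I .$$
For smooth $\varphi$ supported near $t_0$, take $u':=N_2(\mathrm d/\mathrm dt)\varphi$. The function $N_1(\mathrm d/\mathrm dt)\varphi$ solves the unconstrained optimality system. It has compact support in $(0,T)$, so it also satisfies the homogeneous boundary conditions.

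Hence (14) gives $\pi(-\mathrm d/\mathrm dt)\nu_J=0$ near $t_0$, and $\nu_J$ is analytic there. Since $\nu_J$ vanishes to the left of $t_0$, it vanishes near $t_0$. This is a contradiction. Thus $\nu=0$, and $\beta=0$ by coercivity. The second part of Theorem 4.1 completes the proof. □

For a single state constraint, the rank condition just says that $W$ is not identically zero. The final example shows that the theorem would be false if $\nu$ were required to be a measure.

**Example 5.1** Let $T=2$ and consider the scalar systems $x'''=u$ and $y'''=v$ with zero initial data. The lower level minimizes $\frac12\int_0^2v^2\,\mathrm dt$ subject to $z=b+x+y\ge0$.

Let $\hat u:=0$ and $\hat v:=\frac12(1-t)_+^2$, and put $b:=(t-1)^2-\hat y$. Then $\hat z=(t-1)^2$, and $\hat v$ solves the lower level problem with $\hat\lambda=\delta_1$. With $\mu:=2t^3(t-1)$ and $U_{\rm ad}=L^2$, let the upper level objective be
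$$\int_0^2\bigl[(1-t)_+(u+v)+\mu'''v+Cu^2+C(v-\hat v)^2\bigr]\mathrm dt .$$

Consider a feasible pair $(u,v)$ at a small distance $r$ from $(\hat u,\hat v)$, with multiplier $\lambda$, and put $h:=z-\hat z$. Lower level optimality gives $\int v\varphi'''\,\mathrm dt=\langle\lambda,\varphi\rangle$ for all $\varphi\in H^3$ with zero initial data. Hence the linear part of the objective changes by $h'(1)+\int\mu\,\mathrm d\lambda$.

The zeros $t$ of $z$ satisfy $t-1=-h'(1)/2+O(r^2)$, and $\lambda$ has total mass $1+O(r)$. Since $\mu(1)=0$ and $\mu'(1)=2$, the change is $O(r^2)$. Thus $(\hat u,\hat v)$ is a local minimizer for large $C$.

The condition for $u$ in (d) says that $\langle\nu,x\rangle=\int_0^2(1-t)_+u\,\mathrm dt=x'(1)$ for all $u$. Together with $\operatorname{supp}\nu\subseteq\{1\}$, this gives $\nu=-\delta_1'$, in accordance with (M3).

## 6 Appendix

The following surjectivity result is known in the theory of state constraints, cf. [2]. We include the short argument for our setting.

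**Lemma 6.1** *Assume (R), and put $I_i:=\{t\in[0,T]\mid\operatorname{dist}(t,\{z_i=0\})\le\varepsilon\}$. For small $\varepsilon>0$, the map $v\mapsto(d_i\xi|_{I_i})_i$, where $\dot\xi=\mathbf A\xi+\mathbf G_vv$ and $\xi(0)=0$, maps $L^2$ onto $\prod_iH^{q_i}(I_i)$.*

*Proof* Define $\tilde I_i$ in the same way with $2\varepsilon$ in place of $\varepsilon$. These sets have finitely many components. By compactness, we can choose $\varepsilon$ such that $0\notin\tilde I_i$ and, for every $t$, the rows $e_i$ with $t\in\tilde I_i$ are linearly independent.

Extend the prescribed functions $w_i$ to $H^{q_i}(0,T)$. Choose smooth functions $\zeta_i$ which equal one on $I_i$ and vanish near the left endpoints of the components of $\tilde I_i$.

We construct $v$ from left to right. When the left endpoint $a$ of a component of $\tilde I_i$ is reached, $\xi(a)$ determines the Taylor polynomial $Q$ of degree $q_i-1$ of $d_i\xi$ at $a$. On this component we impose
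$$d_i\mathbf A^{q_i}\xi+e_iv=\bigl(\zeta_iw_i+(1-\zeta_i)Q\bigr)^{(q_i)} .$$
Between consecutive endpoints of components, the imposed equations are fixed and have linearly independent rows $e_i$. They can therefore be satisfied by an affine state feedback with an $L^2$ inhomogeneity.

The left-hand side equals $(d_i\xi)^{(q_i)}$, and the initial data at $a$ agree. Hence $d_i\xi=\zeta_iw_i+(1-\zeta_i)Q$ on the component, and $d_i\xi=w_i$ on $I_i$. □
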